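\documentclass{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\opt}{\mathsf{optCost}}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\UB}{\mathcal{U}}
\newcommand{\m}[1]{\mathsf{#1}}

\title{Finite Penalties for Almost-sure Reachability in POMDPs\\ Are Towers of Exponential Height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider the least expected cost of reaching a target with probability~1 in a
partially observable Markov decision process (POMDP) with positive costs.
A common way to remove the probability-1 requirement is to let the controller give
up for a finite penalty. We ask how large the penalty must be for the optimal cost
to be nearly preserved. Our results are as follows:
(i)~with $n$ states, the required penalty is in the worst case a tower of
exponentials of height $\Theta(2^n)$, and the lower bound holds for blind POMDPs
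with unit costs;
(ii)~for a fixed POMDP, the error decays at least like an inverse power of an
iterated logarithm of the penalty, and our bound on the number of iterations is
tight;
(iii)~deciding whether a tower of a given height is a sufficient penalty is
TOWER-complete, and deciding whether the error decays polynomially is impossible.
We obtain the same bounds for finite horizons, discounting and chance constraints.
\end{abstract}

\section{Introduction}

\noindent{\bf POMDPs with positive costs.}
In a \emph{partially observable Markov decision process (POMDP)} a controller steers
a finite stochastic system and sees only an observation of its state.
Chatterjee, Chmel\'ik, Gupta and Kanodia~\cite{CCGK} study $\opt$, the least expected
total cost of reaching a target set almost-surely. For positive costs they show that
$\opt$ is infinite or at most double exponential. They approximate it in two steps.
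An analysis of belief-supports first discards every action that endangers almost-sure
reachability. Value iteration over the remaining \emph{allowed} actions then needs at
most a double-exponential horizon.

\smallskip\noindent{\bf Dead ends and penalties.}
Solvers for \emph{Goal-POMDPs}~\cite{BG09,HBC18} assume that the target is reachable
from every state, and~\cite{CCGK} stresses that this is a strict subclass.
However, there is a standard way into the subclass: add an action that gives up, pays
a \emph{penalty} $D$, and moves to the target. With perfect observation a large
enough penalty is faithful~\cite{KMW12}, and when $\opt$ is finite an exponential
one suffices (Remark~\ref{rem:compare}). Finite horizons, discount
factors~\cite{SS04} and chance constraints~\cite{STW16} relax the almost-sure
requirement in similar ways.

\smallskip\noindent{\bf The size of the penalty.}
Can a penalty replace the analysis of belief-supports, and how large must it be?
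Let $V(D)$ be the optimal cost with penalty $D$. Within a double-exponential horizon,
probabilities are at worst triple-exponentially small. One might therefore expect a
triple-exponential penalty to bring $V(D)$ close to $\opt$. We show that no
elementary bound holds.

\smallskip\noindent{\bf Our contributions.}
Let $\tow(h)$ be a tower of $h$ twos, and $\log^{(r)}$ the $r$-fold logarithm.
The \emph{depth} $r$ of a POMDP counts the rounds of the almost-sure analysis. It is
less than $2^{n-1}$, where $n$ is the number of states.
\begin{enumerate}
\item \emph{(Lower bound).} There are blind POMDPs with $n$ states, $O(n^2)$ actions,
unit costs and arbitrarily large finite $\opt$, in which $V(D)\le 7$ for all
$D\le\tow(2^{n-6})$ (Theorem~\ref{thm:lower}).

\item \emph{(Upper bound).} If $\opt$ is finite, then a penalty that is
$(r+3)$-fold exponential in the input size and $1/\epsilon$ gives error at most
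$\epsilon$. For a fixed POMDP the error is $O((\log^{(r)}D)^{-c})$ for some $c>0$.
If $\opt$ is infinite, then $V(D)=\Omega(\log^{(r)}D)$ (Theorem~\ref{thm:upper}).
In both rates the number of logarithms is optimal for every $r\ge1$. Thus every
iterated logarithm occurs as a rate of divergence, but $\log^*$ does not.

\item \emph{(A given POMDP).} Deciding whether $\tow(h)$ is a sufficient penalty is
TOWER-complete, although $\opt$ itself can be approximated in elementary time.
No algorithm distinguishes polynomial convergence of $V(D)$ from iterated-logarithmic
convergence (Theorem~\ref{thm:hard}).

\item \emph{(Other relaxations).} The bounds and the undecidability carry over to
horizons, discount factors and chance constraints (Theorem~\ref{thm:other}).
In particular, the restriction to allowed actions in~\cite{CCGK} shortens the
worst-case horizon from a tower of exponential height to a double exponential.
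\end{enumerate}

\noindent{\em Comparison with earlier work.}
The closest works are~\cite{CCGK}, whose horizon bound applies after the restriction
to allowed actions, and~\cite{KMW12}, which treats penalties under perfect
observation. We know of no earlier bound on the penalty for POMDPs.
A single logarithm arises in familiar blind examples where one waits and then commits
(see, e.g., \cite{RV17}). Convergence speeds in probabilistic automata are studied
in~\cite{F17}, in connection with the value~1 problem.

Several of our ingredients are borrowed. The fixpoint that defines the depth is the
usual one for almost-sure reachability~\cite{BGB12,CDH10}. The calculation by which
$r$ attempts give $r$ logarithms also underlies $r$-round communication protocols for
equality~\cite{BCKWY16}. Counting with subsets of states is common in the
synchronization of partial automata~\cite{M10}. The amplification test of
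Section~\ref{sec:hard} is due to Gimbert and Oualhadj~\cite{GO10}.

\section{Definitions}

\noindent{\bf Notations.}
We write $\log x$ for $\log_2\max(x,1)$ and $\log^{(i)}$ for its $i$-th iterate, with
$\log^{(0)}x=x$. Let $\tow_0(x)=x$, $\tow_{i+1}(x)=2^{\tow_i(x)}$, and
$\tow(i)=\tow_i(1)$.

\smallskip\noindent{\bf POMDPs and strategies.}
A POMDP $G$ has a set $S$ of $n$ states, a finite set $A$ of actions, rational
transition probabilities $\delta(s,a)(s')$, and an observation attached to each state.
It has a nonempty set $T$ of absorbing target states of cost~0, and costs
$\m c(s,a)\in\{1,\dots,C\}$ for $s\notin T$. The initial distribution $\lambda_0$ is
supported on non-target states with a common observation. The POMDP is \emph{blind}
if it has only one observation. We write $|G|$ for the length of its binary encoding,
and $p$ for the minimum of $\frac12$ and all positive probabilities in $\delta$ and
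$\lambda_0$.

A strategy chooses actions, possibly at random, from the history of actions and
observations. A strategy that misses $T$ with positive probability has infinite
expected cost. Hence $\opt$ is the infimum of the expected total cost over all
strategies.

\smallskip\noindent{\bf Penalties.}
For $D\ge1$, the POMDP $G_D$ has an extra action $\m{quit}$, which takes every
non-target state to $T$ at cost $D$. Its optimal cost is $V_G(D)$, or simply $V(D)$.
The function $V$ is non-decreasing, and $1\le V(D)\le\min(D,\opt)$.

\smallskip\noindent{\bf Weights.}
A \emph{weight} is a non-negative vector $b$ indexed by $S\setminus T$ whose support
has a common observation. Its total mass is $|b|$. For an action $a$ and an observation
$z$, let $b_{a,z}(s')=\sum_s b(s)\delta(s,a)(s')$ if $s'\notin T$ has observation $z$,
and $b_{a,z}(s')=0$ otherwise. Let $J_D(b)$ be the infimum, over strategies of $G_D$,
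of $\sum_s b(s)\cdot(\text{expected cost from }s)$. Then $V(D)=J_D(\lambda_0)$.
The function $J_D$ is monotone and homogeneous, satisfies $J_D(b)\ge|b|$, and obeys the
Bellman equation
\[
J_D(b)=\min\Big\{D|b|,\ \min_{a\in A}\Big(\sum_s b(s)\,\m c(s,a)+\sum_z J_D(b_{a,z})\Big)\Big\}.
\]
The \emph{greedy} strategy from $b$ tracks the current weight and plays a minimizing
action. Let $b_\rho$ be its weight after the history $\rho$. Unfolding the equation
gives, for every $t$,
\begin{equation}\label{eq:greedy}
J_D(b)=(\text{weighted cost of the first $t$ steps})+\sum_{|\rho|=t}J_D(b_\rho).
\end{equation}
In particular the greedy strategy, which is pure, is optimal.

\smallskip\noindent{\bf Belief-supports, ranks and depth.}
For a set $U$ let $1_U$ be its indicator vector. The \emph{$a$-successors} of $U$ are
the nonempty supports of the vectors $(1_U)_{a,z}$. Let $\W_0$ be the family of
\emph{belief-supports} obtained from the support of $\lambda_0$ by repeatedly taking
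successors.

For $\W\subseteq\W_0$, an action $a$ is \emph{$\W$-safe} at $U$ if all $a$-successors
of $U$ lie in $\W$. For $s\in U$, a \emph{$\W$-route} from $(s,U)$ is a path of positive
probability from $s$ to $T$ on which every action is $\W$-safe at the current
belief-support, starting from $U$.

A belief-support $U\in\W_i$ has \emph{rank} $i$ if for some $s\in U$ there is no
$\W_i$-route from $(s,U)$. We obtain $\W_{i+1}$ by deleting the belief-supports of rank
$i$ from $\W_i$. The sequence stabilizes at a family $\W_\infty$. Its members are
\emph{winning}, all other belief-supports are \emph{losing}, and the $\W_\infty$-safe
actions are \emph{allowed}. The \emph{depth} $r$ of $G$ is the largest rank, or $0$ if
nothing is deleted. Every round before stabilization deletes a belief-support, so
$r<2^{n-1}$.

\smallskip\noindent{\bf The bound $\UB$.}
As in~\cite{CCGK}, let $\sigma_{\m{Allow}}$ play the allowed actions uniformly at random.
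There are at most $M=n2^n$ pairs $(s,U)$. From a pair with $U$ winning there is thus a
$\W_\infty$-route of length at most $M$, and $\sigma_{\m{Allow}}$ follows it with
probability at least $(p/|A|)^M$. So its expected cost from every such pair is at most
\[
\UB=C\cdot M\cdot(|A|/p)^M=2^{2^{O(|G|)}}.
\]

\begin{remark}
In all our constructions every non-target step costs~1. An action whose effect is not
specified leads to an absorbing non-target state $\m{dead}$. An action that sends the
whole belief-support to $\m{dead}$ is worse than $\m{quit}$, so we ignore such actions
when we bound $V$.
\end{remark}

\section{Lower Bound on the Penalty}

We first construct POMDPs with $\opt=\infty$ in which $V$ grows extremely slowly.
We then place them inside POMDPs with finite $\opt$.

\smallskip\noindent{\bf The chain.}
For a POMDP $H$, the POMDP $\m{Chain}_h(H)$ has $h$ levels in front of $H$. Level $j$
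has two states, $\m{unready}_j$ and $\m{ready}_j$, both with observation $j$. The play
starts in $\m{unready}_1$.
\begin{itemize}
\item The action $\m{wait}$ moves $\m{unready}_j$ to $\m{ready}_j$ with probability
$\frac12$, and otherwise changes nothing.
\item The action $\m{commit}$ moves $\m{ready}_j$ to the target. It moves
$\m{unready}_j$ to $\m{unready}_{j+1}$ if $j<h$, and to the initial distribution of $H$
if $j=h$.
\end{itemize}
We write $L_h$ for the chain in which $H$ starts in $\m{dead}$, so that $V_H(D)=D$.
Every commit fails with positive probability. Hence the chain has infinite $\opt$
whenever $H$ does.

\smallskip\noindent{\bf Intuitive proof idea.}
After $t$ waiting steps the first commit fails with probability $2^{-t}$. On this rare
branch the controller can afford to wait $2^t$ steps. After a second failure it can
afford $2^{2^t}$ steps, and so on. Each attempt removes one exponential from the
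penalty. Exponentially many attempts can be counted in the belief-support.

\begin{lemma}\label{lem:chain}
Let $y=V_H(D)$, and let $t\ge1$ be an integer with $y\le\tow_h(t)$. Then
\[
\log^{(h)}y\ \le\ V_{\m{Chain}_h(H)}(D)\ \le\ t+5.
\]
\end{lemma}
\begin{proof}
Consider a level, and let $y'\le D$ be the optimal cost from the start of the next level
(or of $H$). Waiting gives no information. A pure strategy of finite cost therefore
waits a fixed number $u$ of steps and then commits or quits. It pays at least
$u+2^{-u}y'$. This is at least $\log y'$, because $2^x\ge x$ for all real $x$.
Iterating over the levels gives the lower bound.

For the upper bound, wait $t_j=\tow_{j-1}(t)$ steps at level $j$ and then commit.
Play optimally in $H$. Let $\tau_j=t_1+\dots+t_j$, with $\tau_0=0$. The first $j$ commits
all fail with probability $2^{-\tau_j}$. Since $t_{j+1}=2^{t_j}$, $y\le2^{t_h}$ and
$\tau_j\ge j$, the expected cost is
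\[
t+1+\sum_{j=1}^{h-1}2^{-\tau_j}(t_{j+1}+1)+2^{-\tau_h}y
\ \le\ t+1+2\sum_{j=1}^{h}2^{-\tau_{j-1}}\ \le\ t+5.
\]
\qed
\end{proof}

\noindent{\bf POMDP family $F(d,q)$.}
Let $d\ge2$, $q\ge1$ and $B=2^d-1$. List the nonempty subsets of $\{1,\dots,d\}$ as
$Y_0,\dots,Y_{B-1}$, in order of non-decreasing size. Thus $Y_x\subseteq Y_{x'}$ implies
$x\le x'$. The blind POMDP $F(d,q)$ is defined as follows.
\begin{itemize}
\item The states are $\m{ready}$, $\m{dead}$, a target, and the \emph{tokens} $(j,e)$
with $1\le j\le q$ and $1\le e\le d$. The initial distribution is uniform on
$\{1,\dots,q\}\times Y_0$.
\item The action $\m{wait}$ moves a token to $\m{ready}$ with probability $\frac12$, and
otherwise changes nothing.
\item For $1\le j\le q$ and $0\le x<B-1$ there is an action $\m{commit}_{j,x}$. It moves
$\m{ready}$ to the target. It leaves a token $(i,e)$ in place if $i>j$, and moves it to
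the only element of $\{i\}\times Y_0$ if $i<j$. It moves $(j,e)$ to a uniformly random
element of $\{j\}\times Y_{x+1}$ if $e\in Y_x$, and to $\m{dead}$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:counter}
In $F(d,q)$ we have $\opt=\infty$, and $V(D)\le6$ for all $D\le\tow(B^q)$.
\end{lemma}
\begin{proof}
Suppose that the tokens of positive probability form the set
$\bigcup_j\{j\}\times Y_{x_j}$. Call $\sum_jx_jB^{j-1}$ the \emph{counter}. Initially it
is $0$, and $\m{wait}$ preserves it. The action $\m{commit}_{j,x}$ avoids $\m{dead}$
exactly when $Y_{x_j}\subseteq Y_x$. In that case $x_j\le x$, digit $j$ becomes $x+1$,
the lower digits become $0$, and the higher digits are unchanged. So the counter
strictly increases, and at most $B^q-1$ commits can avoid $\m{dead}$.

The target is entered only by commits, and tokens remain possible after each commit that
avoids $\m{dead}$. Hence no pure strategy reaches the target almost-surely. A randomized
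strategy is a mixture of pure ones, so $\opt=\infty$.

On the other hand, the controller can increase the counter by exactly one: it plays
$\m{commit}_{j,x_j}$ for the least $j$ with $x_j<B-1$. Let it do so $B^q-1$ times, then
play an arbitrary commit, and then quit. Before the $j$-th commit it waits $\tow(j-1)$
steps. Its cost is the one computed in Lemma~\ref{lem:chain}, with $h=B^q$, $t=1$ and
$y=D$.
\qed
\end{proof}

\noindent{\bf Making $\opt$ finite.}
Let $H$ have infinite $\opt$. We use two extensions of $H$, each with two new states.
\begin{itemize}
\item For an integer $K\ge2$, the POMDP $\m{Exit}_K(H)$ has a new initial state with two
actions. One leads to the initial distribution of $H$. The other leads to a state that,
under every action, moves to the target with probability $1/(K-1)$ and otherwise stays.
\item The POMDP $\m{Tempt}(H)$ starts uniformly in two states $\iota_1,\iota_2$ with the
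same observation. The action $\m{try}$ moves them to the target with probabilities
$\frac12$ and $\frac34$ respectively, and otherwise changes nothing. The action $\m{go}$
moves $\iota_1$ to the target and $\iota_2$ to the initial distribution of $H$.
\end{itemize}

\begin{lemma}\label{lem:wrap}
(a)~In $\m{Exit}_K(H)$ we have $\opt=K$ and $V(D)\le\min(K,1+V_H(D))$, with equality for
$D\ge K$.
(b)~In $\m{Tempt}(H)$ we have $\opt=\frac53$ and $\opt-V(D)\ge1/(16V_H(D))$.
\end{lemma}
\begin{proof}
Part (a) follows by comparing the possible first actions. In (b), a strategy of finite
cost without $\m{quit}$ must play $\m{try}$ forever. This costs $2$ from $\iota_1$ and
$\frac43$ from $\iota_2$.

Let $v=V_H(D)$ and $t=\lceil\log 2v\rceil$. After $t$ tries the two states have weights
$2^{-t}/2$ and $4^{-t}/2$. Now play $\m{go}$ and continue optimally in $H_D$. This saves
$1$ from $\iota_1$ and loses at most $v$ from $\iota_2$. The net saving is at least
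$2^{-t}(1-v2^{-t})/2\ge2^{-t}/4\ge1/(16v)$.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For all integers $n\ge7$ and $K\ge2$ there is a blind POMDP with $n$ states, unit
costs and $\opt=K$, such that $V(D)\le7$ for all $D\le\tow(2^{n-6})$. For infinitely many
$n$ it can be chosen with $O(n^2)$ actions.
\item For every $r\ge1$ there are two POMDPs of depth $r$, with unit costs, $O(r)$ states
and at most two states per observation, that behave as follows. In the first,
$\log^{(r)}D\le V(D)\le\log^{(r)}D+6$. In the second, $\opt$ is finite and
$\opt-V(D)=\Omega(1/\log^{(r)}D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first item take $\m{Exit}_K(F(d,q))$ with a single observation. It has $n=dq+5$
states. If $q\le2^{d-1}$, then $B^q\ge2^{dq}(1-q2^{-d})\ge2^{n-6}$, and
Lemmas~\ref{lem:counter} and~\ref{lem:wrap} apply. The choice $q=1$ gives every $n\ge7$.
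The choice $q=2^{d-1}$ gives $O(n^2)$ actions.

For the second item take $L_r$ and $\m{Tempt}(L_r)$, and use Lemmas~\ref{lem:chain}
and~\ref{lem:wrap}. The belief-support $\{\m{dead}\}$ has rank $0$. Those of level $j$ are
deleted in the first round in which $\m{commit}$ is unsafe for them, so they have rank
$r-j+1$. The belief-support $\{\iota_1,\iota_2\}$ is winning. Hence both depths equal $r$.
\qed
\end{proof}

\section{Upper Bound on the Penalty}

We now show that, in every POMDP, one round of the almost-sure analysis accounts for at
most one logarithm.

\smallskip\noindent{\bf Intuitive proof idea.}
A belief-support of rank $i$ contains a state that cannot reach the target until the
controller quits or risks a smaller rank. If the controller always delays this, then that
state pays for the delay. If it acts early on even one history, then it incurs the penalty,
or the cost of a smaller rank, with a probability that is only exponentially small in the
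delay.

\begin{lemma}\label{lem:rank}
If $U$ has rank $i$, then $J_D(1_U)\ge\frac p4\log^{(i)}D$.
\end{lemma}
\begin{proof}
Let $\kappa=4/p$ and $v=J_D(1_U)\ge1$. We prove $\kappa D\le\tow_i(\kappa v)$ by induction
on $i$, which implies the lemma. Fix $s\in U$ with no $\W_i$-route from $(s,U)$.

If $i=0$, then every action is $\W_0$-safe, so $T$ is unreachable from $s$ in $G$. Every
play from $s$ quits or has infinite cost. Hence $v\ge D$.

Let $i>0$, and consider the greedy strategy from $1_U$. Call a history \emph{critical} if it
has positive probability from $s$, and after it the strategy quits or plays an action that
is not $\W_i$-safe. Let $t$ be the least length of a critical history, with $t=\infty$ if
there is none. A play from $s$ uses only $\W_i$-safe actions in its first $t$ steps. By the
choice of $s$ it does not reach $T$ in these steps. Therefore $t\le v$.

Take a critical history $\rho$ of length $t$. Every positive entry of $b_\rho$ is at least
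$p^t$. If the strategy quits after $\rho$, then~\eqref{eq:greedy} gives $v\ge p^tD$.
Otherwise some successor $U'$ has rank $i'<i$, and the corresponding weight is at least
$p^{t+1}1_{U'}$. Then~\eqref{eq:greedy} gives $v\ge p^{t+1}J_D(1_{U'})$. So one of $D$ and
$J_D(1_{U'})$ is at most $vp^{-(v+1)}$. Since $v\ge1$ and $1/p\ge2$,
\[
\log\big(\kappa vp^{-(v+1)}\big)=2+\log v+(v+2)\log\tfrac1p
\ \le\ \big(2+3\log\tfrac1p\big)v\ \le\ \kappa v.
\]
In the first case we obtain $\kappa D\le2^{\kappa v}$. In the second case the induction
hypothesis gives $\kappa D\le\tow_{i'}(2^{\kappa v})$. Both bounds are at most
$\tow_i(\kappa v)$.
\qed
\end{proof}

By Lemma~\ref{lem:rank} and the bound $\UB$, the value $\opt$ is finite exactly when the
initial belief-support is winning, and then $\opt\le\UB$.

\smallskip\noindent{\bf The frontier.}
Let $\opt$ be finite. The \emph{frontier} consists of the losing successors, under arbitrary
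actions, of the belief-supports that are reachable by allowed actions. The next lemma turns
divergence on the frontier into convergence of $V$.

\begin{lemma}\label{lem:frontier}
Let $\opt$ be finite, and let $y\le D$ satisfy $J_D(1_U)\ge y$ for every $U$ in the frontier.
For every integer $k\ge0$ with $p^{k+1}y>\UB$ we have
\[
\opt-V(D)\ \le\ \UB^2e^{-k/\UB}.
\]
In particular, for a fixed POMDP, $\opt-V(D)=O(y^{-c})$ with $c=1/(\UB\ln\frac1p)$.
\end{lemma}
\begin{proof}
Consider the greedy strategy from $\lambda_0$. Put $\alpha_t=\sum_{|\rho|=t}|b_\rho|$ and
$R_t=\sum_{|\rho|=t}J_D(b_\rho)$. By~\eqref{eq:greedy} we have
$\alpha_t\le R_t\le V(D)\le\UB$.

We claim that in its first $k$ steps the strategy plays only allowed actions, on all histories
of nonzero weight. Otherwise consider a first violation, after $t<k$ steps. Positive entries of
the weight are then at least $p^{t+1}$. Quitting would give $R_t\ge p^{t+1}D$. An action that is
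not allowed has a successor in the frontier, and would give $R_{t+1}\ge p^{t+2}y$. Both bounds
exceed $\UB$, a contradiction.

Thus all belief-supports up to time $k$ are winning, and $R_t\le\UB\alpha_t$ for $t\le k$.
Costs are at least~1, so $R_t-R_{t+1}\ge\alpha_t\ge R_t/\UB$ for $t<k$. It follows that
$\alpha_k\le R_k\le\UB e^{-k/\UB}$.

Now follow the greedy strategy for $k$ steps and then switch to $\sigma_{\m{Allow}}$. This is a
strategy of $G$, and its cost is at most $V(D)+\UB\alpha_k$. This proves the inequality. For the
last assertion take the largest admissible $k$, which is at least $\log_{1/p}(y/\UB)-2$.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G$ be a POMDP with positive costs, $n$ states and depth $r<2^{n-1}$.
\begin{enumerate}
\item If $\opt=\infty$, then $V(D)\ge\frac{p^2}{4}\log^{(r)}D$ for all $D\ge1$.
\item If $\opt<\infty$, then $\opt-V(D)=O((\log^{(r)}D)^{-c})$, where $c>0$ and the implied
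constant depend on $G$.
\item If $\opt<\infty$ and $0<\epsilon\le1$, then a penalty $D=\tow_{r+3}(O(|G|+1/\epsilon))$,
with an absolute implied constant, ensures $\opt-\epsilon\le V(D)\le\opt$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item follows from Lemma~\ref{lem:rank}, since the positive entries of $\lambda_0$ are
at least $p$. By the same lemma we may take $y=\frac p4\log^{(r)}D$ in
Lemma~\ref{lem:frontier}, which gives the second item. For the third, put
\[
k=\lceil\UB\ln(\UB^2/\epsilon)\rceil,\qquad D=\tow_r(8\,\UB\,p^{-k-2}).
\]
Then $p^{k+1}y=2\UB$, so the error is at most $\epsilon$. Since $\UB=2^{2^{O(|G|)}}$ and
$1/p\le2^{|G|}$, the argument of $\tow_r$ is at most $\tow_3(O(|G|+1/\epsilon))$.
\qed
\end{proof}

Take $\epsilon=\frac12$ here and $K=16$ in Theorem~\ref{thm:lower}. In the worst case, the
least $h$ with $V(\tow(h))\ge\opt/2$ then lies between $2^{n-6}$ and
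$2^{n-1}+\log^*|G|+O(1)$.

\begin{remark}\label{rem:compare}
The tower disappears in two situations. First, with perfect observation $G_D$ has an optimal
pure memoryless strategy. If this strategy can quit outside $T$ at all, it does so with
probability at least $p^n$. So every $D>\opt\cdot p^{-n}$, a single-exponential bound, gives
$V(D)=\opt$. Second, if the controller of a POMDP is restricted to allowed actions and
$\m{quit}$, then $D=\UB$ already gives the value $\opt$, because quitting can be replaced by
$\sigma_{\m{Allow}}$.
\end{remark}

\section{Choosing the Penalty for a Given POMDP}\label{sec:hard}

The depth gives a sufficient penalty, but a particular POMDP may need far less. We now show that
finding out how much it needs is much harder than approximating $\opt$. The class TOWER consists
of the problems decidable in time $\tow(f(\ell))$ on inputs of length $\ell$, for some elementary
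function $f$. Completeness is under elementary reductions~\cite{S16}.

\smallskip\noindent{\bf Probabilistic automata.}
For a probabilistic finite automaton (PFA) $P$, let $x(w)$ be the probability that it accepts the
word $w$. We need a quantitative form of the classical undecidability of emptiness~\cite{Paz,R24}.
We recall the argument in order to read off the bounds.

\begin{lemma}\label{lem:pfa}
From a Turing machine $\mathcal M$ one can compute a PFA $P$ in polynomial time such that the
following holds. If $\mathcal M$ does not halt on the empty input, then $x(w)\le\frac12$ for all
$w$. If it halts in $\tau$ steps, then $x(w)=\frac12+g$ for some $w$ and $g>0$, with $|w|$ and
$\log\frac1g$ polynomial in $|\mathcal M|+\tau$.
\end{lemma}
\begin{proof}
The textbook reduction gives an instance of Post's correspondence problem over the digits $1,2$.
It is solvable exactly when $\mathcal M$ halts. A solution spells out the computation, and there is
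one of length polynomial in $|\mathcal M|+\tau$. Let $\Lambda$ bound the lengths of the strings in
the instance.

On a digit $e$, a two-state PFA can update its acceptance probability by $u\mapsto(e+u)/3$,
starting from $0$. Applying this to the two sides of the instance gives acceptance probabilities
$\varphi(w)$ and $\psi(w)$. They are equal if the two sides agree on $w$, and differ by at least
$3^{-\Lambda|w|}$ otherwise. Products, complements and mixtures give a PFA with acceptance
probability
\[
\tfrac12\varphi\psi+\tfrac14(1-\varphi^2)+\tfrac14(1-\psi^2)=\tfrac12-\tfrac14(\varphi-\psi)^2.
\]
Mix it evenly with a PFA that accepts the empty word with probability $\frac12$, and every other
word with probability $\frac12+\frac14 9^{-\Lambda|w|}$. The result exceeds $\frac12$ exactly on the
solutions, and there it does so by $g=\frac18 9^{-\Lambda|w|}$.
\qed
\end{proof}

\noindent{\bf The test.}
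The following procedure is the gadget of~\cite{GO10}. It begins with a hidden fair choice of a side,
left or right. The controller then spells a sequence of \emph{blocks}, each of which is a sequence of
words. It has actions that close a word, a block and the test, and unclosed words or blocks are
ignored. Each word is run on $P$ independently. A block \emph{fires} if the side is left and all its
words are accepted, or if the side is right and all its words are rejected. The test is \emph{passed}
if the side is left and some block has fired, or if the side is right and none has.

The controller learns nothing during the test, and sees at the end whether it has passed. The test
only needs to store a state of $P$, the side and two flags.

\begin{lemma}\label{lem:test}
(a)~If $x(w)\le\frac12$ for all $w$, then every test is passed with probability at most $\frac12$.
(b)~If $x(w)=\frac12+g$ with $g>0$, then for every integer $\ell\ge1$ there is a test of length
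$(2\ell)^{O(|w|+1/g)}$ that fails with probability at most $\frac1{2\ell}$.
\end{lemma}
\begin{proof}
In case (a), each block is at least as likely to fire on the right as on the left. Given the side, the
blocks are independent. Hence the probabilities $f_{\rm left}$ and $f_{\rm right}$ that some block fires
satisfy $f_{\rm left}\le f_{\rm right}$. The test is passed with probability
$(f_{\rm left}+1-f_{\rm right})/2\le\frac12$.

In case (b), write $x=x(w)$. Let $m=\lceil\ln(2\ell)/g\rceil$ and $N=\lceil\ell x^{-m}\rceil$, and play $N$
blocks of $m$ copies of $w$. On the left the test fails with probability
$(1-x^m)^N\le e^{-\ell}\le\frac1{2\ell}$. On the right it fails with probability at most
\[
N(1-x)^m\le2\ell\Big(\frac{1-x}{x}\Big)^m\le2\ell e^{-2gm}\le\frac1{2\ell}.
\]
The length is $O(Nm(|w|+1))$, where $N\le\ell2^m$ and $2^m\le2(2\ell)^{1/g}$.
\qed
\end{proof}

\noindent{\bf Reduction.}
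The POMDP $H(P,h)$ has $h$ visible levels and a hidden bit, ready or unready. The bit is unready on entry
to each level. Outside a test, the controller may start a test or commit.
\begin{itemize}
\item A passed test makes an unready bit ready with probability $\frac12$, and leaves a ready bit unchanged.
A failed test makes the bit unready. The bit has no influence on the test.
\item A commit leads to the target if the bit is ready. Otherwise it leads to the next level, or to
$\m{dead}$ from the last level.
\end{itemize}
The size of $H(P,h)$ is polynomial in $|P|$ and $h$. After a run of exactly $\ell$ consecutive passes in a
level, the bit is unready with conditional probability $2^{-\ell}$. So every commit can fail, and
$\opt=\infty$ for every $P$.

\smallskip\noindent{\bf Intuitive proof idea.}
If tests can be made reliable, then a run of $\ell$ passes takes polynomial time, and a level removes an
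exponential from the penalty, as in the chain. Otherwise such a run takes exponential time, and a level does
little more than take a square root.

\begin{lemma}\label{lem:levels}
Let $H=H(P,h)$.
(a)~If $x(w)\le\frac12$ for all $w$, then $V_H(D)\ge\frac14D^{2^{-h}}$.
(b)~If $x(w)=\frac12+g$ with $g>0$, then there is an integer $E=O(|w|+1/g)$, independent of $h$, such that
$V_H(D)\le y^{2E}$ whenever $y\ge8E$ and $D\le\tow_h(y)$.
\end{lemma}
\begin{proof}
Let $v_j$ be the optimal cost on entering a level when $j$ levels remain, and let $v_0=D$. Then
$1\le v_j\le D$ and $v_h=V_H(D)$.

(a) Fix $j\ge1$ and an optimal pure strategy from this level. Put $\ell=\lceil\log2v_j\rceil$. The expected
number of tests started in the level is at most $v_j$. By Lemma~\ref{lem:test}, each of them begins a run of
$\ell$ passes with conditional probability at most $2^{-\ell}$. So the probability that such a run occurs in
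the level is at most $v_j2^{-\ell}\le\frac12$.

The cost is finite, so the strategy almost surely commits or quits. With probability at least $\frac12$ it
does so while the current run is shorter than $\ell$. Its expected further cost is then at least
$2^{1-\ell}v_{j-1}\ge v_{j-1}/(2v_j)$. Hence $v_j\ge v_{j-1}/(4v_j)$, that is, $4v_j\ge\sqrt{4v_{j-1}}$.
Iterating gives the claim.

(b) For a given $\ell$, play batches of $\ell$ tests from Lemma~\ref{lem:test}(b) until a whole batch is passed,
and then commit. Each batch is passed with probability at least $\frac12$. So for some integer
$E=O(|w|+1/g)$, $E\ge1$, we have
\[
v_j\le(2\ell)^E+2^{-\ell}v_{j-1}\qquad\text{for all }j,\ell\ge1.
\]
Suppose that $u\ge8E$ and $v_{j-1}\le(2^u)^{2E}$. With $\ell=\lceil2Eu\rceil$ we get
$v_j\le(4Eu+2)^E+1\le(8Eu)^E\le u^{2E}$. Since $v_0\le\tow_h(y)^{2E}$, induction gives
$v_j\le\tow_{h-j}(y)^{2E}$ for all $j\le h$.
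\qed
\end{proof}

\begin{theorem}\label{thm:hard}
Consider POMDPs with positive costs and finite $\opt$.
\begin{enumerate}
\item Given such a POMDP and $h$ in unary, it is TOWER-complete to distinguish
$V(\tow(h))\ge\frac34\opt$ from $V(\tow(h))\le\frac12\opt$. Hardness holds even when the cases are
$V(\tow(h))=\opt$ and $V(\tow(h^2))\le\frac12\opt$.
\item For every fixed $j\ge1$, no algorithm distinguishes the POMDPs with $\opt-V(D)=O(D^{-c})$ for some
$c>0$ from those with $\opt-V(D)=\Omega(1/\log^{(j)}D)$.
\end{enumerate}
Both lower bounds hold for unit costs.
\end{theorem}
\begin{proof}
We start with membership in TOWER. For $D=\tow(h)$, both $G$ and $G_D$ have positive integer costs. The
algorithm of~\cite{CCGK} approximates their optimal costs within $\frac1{100}$, in time elementary in
$|G|+D$. This separates the two cases, since $\opt\ge1$.

For hardness, take a machine $\mathcal M$ and a unary number $m$, with the promise that $\mathcal M$ halts
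within $\tow(m)$ steps or never. Deciding which case holds is TOWER-hard: hard-wire the input into a TOWER
algorithm and replace rejection by a loop. Let $P$ be given by Lemma~\ref{lem:pfa}. If $\mathcal M$ halts,
then the number $E$ of Lemma~\ref{lem:levels} is at most exponential in a polynomial of
$|\mathcal M|+\tow(m)$. So we can compute an integer $a=m+|\mathcal M|+O(1)$, with $a\ge4$, such that
$(8E)^{2E}\le\tow(a)$ in the halting case. Put
\[
h=2a,\qquad H=H(P,h^2),\qquad G=\m{Exit}_{16}(\m{Chain}_a(H)).
\]
Then $G$ has $\opt=16$.

Suppose that $\mathcal M$ halts, and let $D=\tow(h^2)$. Lemma~\ref{lem:levels}(b) with $y=8E$ gives
$V_H(D)\le\tow(a)$. Lemmas~\ref{lem:chain} and~\ref{lem:wrap}(a) then give $V_G(D)\le7$.

Suppose that $\mathcal M$ does not halt, and let $D=\tow(h)\ge\tow(a+4)$. We have
$4a^2+1+\tow(a+1)\le\tow(a+2)$, and therefore $D\ge(4\,\tow(a+3))^{2^{h^2}}$.
Lemma~\ref{lem:levels}(a) gives $V_H(D)\ge\tow(a+3)$. By Lemma~\ref{lem:chain} the chain has value at least
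$\tow(3)=16$. So $V_G(D)=16$ by Lemma~\ref{lem:wrap}(a).

For the second item, let $\mathcal M$ be arbitrary, $H=H(P,j+1)$ and $G=\m{Tempt}(H)$. If $\mathcal M$ halts,
then Lemma~\ref{lem:levels}(b) gives
\[
V_H(D)\le\max(8E,\log^{(j+1)}D)^{2E}=O(\log^{(j)}D).
\]
The error in $G$ is then $\Omega(1/\log^{(j)}D)$ by Lemma~\ref{lem:wrap}(b). Now suppose that $\mathcal M$ does
not halt. The frontier of $G$ consists of $\{\m{dead}\}$ and the initial belief-support of $H$. By
Lemma~\ref{lem:levels}(a) we may apply Lemma~\ref{lem:frontier} with $y=\frac14D^{2^{-j-1}}$, so the error is
$O(D^{-c})$ for some $c>0$.
\qed
\end{proof}

\section{Horizons, Discount Factors and Chance Constraints}

For an integer $k\ge1$ we consider three further relaxations of $\opt$, none of which is restricted to allowed
actions.
\begin{itemize}
\item $\m{Hor}(k)$ is the optimal expected cost of the first $k$ steps.
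\item $\m{Disc}(k)$ is the optimal expected cost with discount factor $1-1/k$.
\item $\m{Risk}(k)$ is the optimal expected cost when quitting is free, but the probability of quitting outside
$T$ must be at most $1/k$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
For $X\in\{\m{Hor},\m{Disc}\}$ we have
\[
\frac{V(\sqrt k)}{1+1/\sqrt k}\ \le\ X(k)\ \le\ V(Ck).
\]
If $\opt$ is finite, then also $V(\sqrt k)-1/\sqrt k\le\m{Risk}(k)\le V(k\cdot\opt)$.
\end{lemma}
\begin{proof}
Play optimally in $G_{Ck}$, but continue arbitrarily instead of quitting. Under either criterion the continuation
costs at most $Ck$, so $X(k)\le V(Ck)$.

Conversely, take an optimal strategy for $X(k)$. For $\m{Hor}$, quit after $k$ steps. For $\m{Disc}$, quit with
probability $1/k$ after each step. In both cases the expected cost before quitting is $X(k)$. As costs are at
least~1, the probability of quitting outside $T$ is at most $X(k)/k$. Hence $V(D)\le(1+D/k)X(k)$, and we take
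$D=\sqrt k$.

Similarly $V(D)\le\m{Risk}(k)+D/k$. Finally, an optimal strategy of $G_D$ quits outside $T$ with probability at
most $V(D)/D$. For $D=k\cdot\opt$ this is at most $1/k$.
\qed
\end{proof}

For finite $\opt$, all three relaxations therefore satisfy
\[
V(\sqrt k)-\opt/\sqrt k\ \le\ X(k)\ \le\ V\big(k\cdot\max(C,\opt)\big).
\]
A polynomial change of the argument affects $\log^{(r)}$ by at most a constant factor when $r\ge1$. Substituting
these inequalities and those of Lemma~\ref{lem:transfer} into Theorems~\ref{thm:lower}--\ref{thm:hard} gives our
last result.

\begin{theorem}\label{thm:other}
Let $X\in\{\m{Hor},\m{Disc},\m{Risk}\}$, and let $G$ have positive costs and depth $r$.
\begin{enumerate}
\item If $\opt<\infty$, then $0\le\opt-X(k)=O((\log^{(r)}k)^{-c})$ for some $c>0$. Error at most $\epsilon$ is
achieved with $k=\tow_{r+3}(O(|G|+1/\epsilon))$.
\item The POMDPs of Theorem~\ref{thm:lower}(1) have $\opt=K$, but $X(k)\le7$ for all $k\le\tow(2^{n-6})/K$.
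\item If $\opt=\infty$ and $r\ge1$, then $\m{Hor}(k)$ and $\m{Disc}(k)$ are $\Omega(\log^{(r)}k)$. In $L_r$ both
are $\Theta(\log^{(r)}k)$.
\item Theorem~\ref{thm:hard}(2) holds with $X(k)$ in place of $V(D)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The results also say how reliable a cheap strategy can be when no almost-sure strategy exists. Suppose that a
strategy has expected cost $K$ before quitting, and quits outside $T$ with probability $\eta$. Then
$V(1/\eta)\le K+1$, so Theorem~\ref{thm:upper} gives $\eta\ge1/\tow_r(4(K+1)/p^2)$. In the other direction, the
strategy of Lemma~\ref{lem:counter} takes at most six steps on average and fails with probability at most
$1/\tow(B^q)$, where $B^q=\Theta(2^n)$ for $q\le2^{d-1}$.
\end{remark}

\end{document}
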